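# Computing the Superpixel Hough Transform of a Square Image by Additions Takes Asymptotically 7/6 of the Image Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for the Hough transform (HT) are usually compared by speed and accuracy. Fast algorithms of the Brady–Yong type can also overwrite their input, but their error grows with the image size. The superpixel algorithm $FHT2SP$ of Kazimirov and Nikolaev has bounded error and complexity $\mathcal O(wh\ln^3w)$, but stores $\Theta(wh\ln^2w)$ values for a $w\times h$ image. We ask how much memory accuracy really costs when lines are extended cyclically and pixel values may only be added and copied.

For each fixed accuracy meta-parameter, we compute the $FHT2SP$ output with the same asymptotic complexity in $wh+w^2/6+o(w^2)$ cells. For $w\le h=\mathcal O(w)$, we prove that the constant $1/6$ is optimal even with unlimited running time. The lower bound holds for every family of discrete lines that selects a nearest pixel in all but a vanishing fraction of cases, including exact digital lines. In contrast, for $h\ge w$ and large $w$, any fixed error bound above $1$ is attainable with complexity $\mathcal O(wh\ln^3w)$ and no auxiliary cells, if the discrete lines may have jumps.

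## 1. Introduction

The Hough transform (HT), or discrete Radon transform, sums an image along discrete approximations of straight lines. It is used for line detection, document analysis and tomography. With the usual cyclic extension of lines, a $w\times h$ image and its Hough image have the same size, so one would like the second to replace the first in memory.

Fast algorithms with logarithmic approximation error permit this [1, 4]. The $FHT2SP$ algorithm [5] reduces the error to less than $\lambda+1/2$, for a chosen $\lambda\in(0,1]$, by enlarging the image $\Theta(\ln w)$ times in each direction. Its authors identify memory as a limitation and suggest using an in-place subroutine. That would still leave the enlarged image in memory. A prior question is whether a transform this accurate can be computed in place by any method.

We answer this question in the setting of [5], where pixel values belong to an arbitrary Abelian semigroup. Our algorithm $FHT2LS$ (Lens Sweep) reproduces the $FHT2SP$ output with $\mathcal O(wh\ln^3w)$ operations and $w^2/6+o(w^2)$ auxiliary cells. For $w\le h=\mathcal O(w)$, no addition-only program can use asymptotically fewer, however slow it is. For square images, the total memory thus falls from $\Theta(\ln^2w)$ image sizes to the optimal $7/6+o(1)$.

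The obstruction comes from being nearly exact. Bounded error alone does not cause it: for large images with $h\ge w$, a variant of $FHT2LS$ has error below $\lambda+1$ and needs no auxiliary cells.

## 2. Related work

The Brady–Yong algorithm [1] was extended to arbitrary widths by $FHT2DT$ [3], and in-place computation for arbitrary sizes was studied in [4]. Superpixels are due to Brady [2] and were combined with $FHT2DT$ in [5]. The algorithms $ASD2$ [6] and $KHM$ [7] sum along exact digital lines. Smirnov and Karpenko [8] showed that the typical error of a dyadic pattern is of order $\sqrt{\ln w}$, and Section 4.1 adapts this observation to superpixels.

Khanipov [9] proved lower bounds on the number of additions in the HT by estimating the size of all-ones submatrices, a standard method for additive circuits [10]. We use the same submatrices to bound memory. Our attention to pixels near the boundary of a strip follows an idea from semigroup range searching [11]. The geometric part rests on the Brascamp–Lieb–Luttinger inequality [12]. Lemma 1 combines it with a Wulff-type isoperimetric estimate, and we claim no novelty for that step.

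With field operations, linear maps can be computed without auxiliary memory [13], so the restriction to additions is essential. We know of no earlier memory lower bound for the HT that exceeds the size of its input and output.

## 3. Algorithm description

Put $N=w-1$ and $\mathbb Z_w=\{0,\dots,w-1\}$, and let $[\cdot]$ round to the nearest integer, with ties rounded up. For $(t,s)\in\mathbb Z_w\times\mathbb Z_h$, the continuous line is $l(t,s)(x)=s+tx/N$. A *family of discrete lines* consists of arbitrary functions $P(t,s):\mathbb Z_w\to\mathbb Z$. It defines the Hough image
$$J(t,s)=\sum_{x\in\mathbb Z_w}I\big(x,\;P(t,s)(x)\bmod h\big).$$
Its *error* is $\max|P(t,s)(x)-l(t,s)(x)|$. We call the family *$\eta$-exact* if this deviation exceeds $1/2$ for at most $\eta w^2h$ triples $(t,s,x)$. The exact digital lines $s+[tx/N]$ are $0$-exact.

An *additive program with $M$ cells* is a sequence of instructions of the forms $c\leftarrow c'+c''$, $c\leftarrow c'$ and $c\leftarrow0$, where the cells need not be distinct. Initially, $wh$ cells hold the pixels and the others hold zero. At the end, $wh$ distinct cells hold $J$. The program must be correct over every Abelian semigroup with a neutral element. Its *auxiliary memory* is $M-wh$. As in [5], index calculations are not counted, and we count only the cells that hold semigroup values.

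We first recall the two algorithms that we build on. The $FHT2DT$ patterns [3] start from $D_1(0,0)=0$. For $W>1$ and $0\le t<W$, put
$$W_L=2^{\lceil\log_2W\rceil-1},\quad W_R=W-W_L,\quad t_L=\Big[t\tfrac{W_L-1}{W-1}\Big],\quad t_R=\Big[t\tfrac{W_R-1}{W-1}\Big].$$
Then $D_W(t,\cdot)$ is the concatenation of $D_{W_L}(t_L,\cdot)$ and $t-t_R+D_{W_R}(t_R,\cdot)$. For an image of shape $W\times h'$, $FHT2DT$ computes the sums along all cyclic shifts of these patterns. It takes $\mathcal O(Wh'\ln 2W)$ instructions and two arrays of the image size.

Fix $\lambda\in(0,1]$. Following [5, Theorem 3], let the superpixel side $k$ be the least odd positive integer with $2\log_2(kw)+13<12\lambda k$, so that $k=\Theta(\ln w)$. Put $\hat n=(k-1)/2$ and $W=kw$. The expanded image contains $I(x,y)$ in rows $ky,\dots,ky+k-1$ of column $kx+\hat n$, and zeros elsewhere. The line $l(t,s)$ becomes
$$\hat y(\hat x)=\tfrac tN(\hat x-\hat n)+ks+\hat n.$$
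The $FHT2SP$ lines $P_{SP}$ are given by
$$\hat P(t,s)(\hat x)=[\hat y(0)]+D_W\big([\hat y(W-1)]-[\hat y(0)],\hat x\big),\qquad P_{SP}(t,s)(x)=\Big\lfloor \frac{\hat P(t,s)(kx+\hat n)}k\Big\rfloor .$$
These formulas make sense for real $t\in[0,N]$ and all $s\in\mathbb Z$, and $P_{SP}(t,s)=s+P_{SP}(t,0)$.

The error of $D_W$ is at most $\frac16\log_2W+\frac7{12}$ (see [5]). Hence $\Delta=\hat P-\hat y$ satisfies $|\Delta|<\lambda k$. Division with remainder gives
$$\Big|\Big\lfloor \frac{\hat P(t,s)(\hat x)}k\Big\rfloor-l(t,s)\Big(\frac{\hat x-\hat n}k\Big)\Big|\le\frac12-\frac1{2k}+\frac{|\Delta(\hat x)|}k. \tag{1}$$

The $FHT2LS$ algorithm expands one small tile at a time. Let $\hat B$ be the power of two in $[w/\ln^2w,\,2w/\ln^2w)$, and put $B=\lceil\hat B/k\rceil=\Theta(w/\ln^3w)$. Cut the expanded columns into consecutive strips of width $\hat B$, and the original rows into consecutive groups of $B$. The last strip and group may be smaller. A *tile* is a nonempty set consisting of all pixels whose nonzero expanded column lies in a given strip and whose row lies in a given group.

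Whenever the $FHT2DT$ recursion splits a width greater than $\hat B$, the left width is a multiple of $\hat B$. Every strip is therefore a node of the recursion. On a strip of width $W'$, each $\hat P(t,s)$ is thus a vertical shift of a pattern $D_{W'}(t',\cdot)$.

The memory needed depends on the order of the tiles. For $\tau>0$, put $r=\min(\tau,1)$ and $z=N\max(\tau-1,0)$, and define
$$K_\tau=\Big\{(x,y):\ 0\le x\le rN,\ \ \frac{x^2}{2rN}\le y\le x-\frac{x^2}{2rN}+z\Big\},\qquad K_0=\{(0,0)\}.$$
This parabolic lens grows until it spans the image, and then thickens. The *key* of a tile is the least $\tau$ for which $K_\tau$, taken modulo $h$ vertically, contains one of its pixels.

**Algorithm 1: $FHT2LS$**

```text
Input:  image I of shape w × h, meta-parameter λ
Output: the FHT2SP Hough image J
1: if h < B then return FHT2SP(I)
2: for each tile T, in nondecreasing order of keys, do
3:     expand T within its strip; pad with zero rows to height kB + B̂
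4:     apply FHT2DT to this array
5:     for each t in Z_w and integer s such that P_SP(t,s) meets T do
6:         if J(t, s mod h) has no cell yet, give it a free cell set to 0
7:         add to it the local sum along P̂(t,s)
8:     declare the cells of T and of the local arrays free
```

## 4. Theoretical analysis of accuracy, complexity and memory

Throughout, $\lambda$ is fixed, implied constants may depend on it, and $\|u\|$ denotes the distance from a real number $u$ to the nearest integer.

### 4.1 Accuracy

Although the error bound of $FHT2SP$ exceeds $1/2$ by a constant, the algorithm almost always selects a nearest pixel.

**Theorem 1.** *As $w\to\infty$, uniformly in $h$:*

*(a) every family with error at most $1/2+u$, where $u\ge0$, is $(2u+o(1))$-exact;*

*(b) the $FHT2SP$ family is $o(1)$-exact.*

*Proof.* Let $t/N$ have reduced denominator $d$. For $0\le x<N$, the numbers $tx/N\bmod1$ run evenly through the multiples of $1/d$. At most $2ud+1$ of these lie within $u$ of $1/2$. For each $d_0$, at most $d_0^2+1$ slopes have $d\le d_0$. Hence, uniformly in $u$,
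$$\#\{(t,x):\|tx/N-1/2\|\le u\}\le(2u+o(1))w^2. \tag{2}$$
A deviation in $(1/2,1/2+u]$ can occur only at such a pair. This proves (a).

For (b), first consider a width $2^q$. There $t_L=t_R=\lfloor t/2\rfloor$, so
$$D_{2^q}(t,x)=\sum_{i<q}x_i\,[t/2^{q-i}],$$
where $x_i$ are the binary digits of $x$. The deviation from the chord is $\sum_i x_i\epsilon_i$, with $\epsilon_i=[t/2^{q-i}]-2^it/(2^q-1)$. We have $|\epsilon_i|\le1$, and $\sum\epsilon_i=0$ because the right endpoint is exact. For $q=\mathcal O(k)$, Hoeffding's inequality shows that the deviation exceeds $k^{3/4}$ on a fraction at most $2\exp(-2k^{3/2}/q)=e^{-\Omega(\sqrt k)}$ of the columns.

The recursion divides the width $W$ into such blocks according to its binary expansion. Each split moves the chord by at most $1/2$, so the chord of block $j$ is within $(j+1)/2$ of $\hat y$. At most $W2^{-j}$ columns lie beyond the first $j$ blocks. Take $j=\lceil\sqrt k\rceil$. For every slope, we obtain $|\Delta|\le2k^{3/4}$ outside $We^{-\Omega(\sqrt k)}=o(w)$ expanded columns. Now apply (1), and then (2) with $u=2k^{-1/4}$. ∎

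### 4.2 Computational complexity and memory

**Theorem 2.** *For all $w\ge2$ and $h\ge1$, $FHT2LS$ computes the $FHT2SP$ Hough image with $\mathcal O(wh\ln^3w)$ instructions and at most*
$$wh+\frac{w^2}6+\mathcal O\Big(\frac{w^2}{\ln^3w}\Big)$$
*cells.*

*Proof.* If $h<B$, then $FHT2SP$ itself uses only $\mathcal O(k^2wB)=\mathcal O(w^2/\ln w)$ cells, which is within the stated bound. Assume $h\ge B$.

A local pattern rises by less than $\hat B$. Because of the padding, a pattern that meets the expanded tile meets no other cyclic copy of it. Line 7 therefore adds exactly the pixels of $T$ on $P_{SP}(t,s)$. A pixel on the cyclic line $(t,s)$ lies on $P_{SP}(t,s')$ for exactly one $s'\equiv s\pmod h$. This proves correctness.

There are $\mathcal O(wh/B^2)$ tiles, and each meets $\mathcal O(B)$ lines of every slope. A tile costs $\mathcal O(\hat B^2\ln w+wB)=\mathcal O(B^2\ln^3w)$ instructions, which gives the complexity bound.

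The section of $K_\tau$ at abscissa $x\le rN$ has length
$$u(x)=x\Big(1-\frac{x}{rN}\Big)+z,$$
and we put $u(x)=0$ for larger $x$. The lines of slope $\sigma=t/N$ that meet $K_\tau$ have intercepts in an interval of length
$$v(t)=\tfrac12rN\big(\sigma^2+(1-\sigma)^2\big)+z.$$
For $\tau=0$ both lengths are zero. Always $u(x)\le rN/4+z\le v(t)$. Since $z>0$ only when $r=1$, the terms $z$ cancel in the sum
$$\sum_{i\in\mathbb Z_w}\big(v(i)-u(i)\big)=N^2\Big(\frac r3-\frac{r^2}6\Big)+\mathcal O(w)\le\frac{w^2}6+\mathcal O(w). \tag{3}$$

Suppose a tile with key $\tau$ is being processed. All pixels covered by some $K_{\tau'}$ with $\tau'<\tau$ have been freed. By continuity, column $x$ has at least $\min(h,u(x))-1$ freed pixels. Every line that has received a cell meets a tile with key at most $\tau$. Slope $t$ therefore has at most $\min(h,v(t))+\mathcal O(B)$ such lines. The number of occupied cells is at most
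$$\sum_{i\in\mathbb Z_w}\Big(h+\min(h,v(i))-\min(h,u(i))\Big)+\mathcal O(wB+\hat B^2). \tag{4}$$
As $v\ge u$, each difference of minima is at most $v(i)-u(i)$. The memory bound follows from (3). ∎

The same order can be used with single pixels as tiles, each pixel being added directly to its lines. This computes any family of bounded error, slowly, with $w^2/6+\mathcal O(w)$ auxiliary cells.

Allowing another half pixel of error removes the auxiliary memory altogether.

**Theorem 3.** *For $h\ge w\ge w_0(\lambda)$, some family with error less than $\lambda+1$ can be computed with $\mathcal O(wh\ln^3w)$ instructions and exactly $wh$ cells. Its lines are not required to be discretely continuous.*

*Proof.* Partition $\mathbb Z_w$ into groups: the pairs $\{0,1\},\{2,3\},\dots$ contained in $[0,N/2]$, and singletons for the rest. Let $g^*$ be the midpoint of a group $g$. Put $\hat x_g=kx+\hat n$ if $g=\{x\}$, and $\hat x_g=kx+k-1$ if $g=\{x,x+1\}$. For groups $f\ni t$ and $g\ni x$, define
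$$P(t,s)(x)=\big\lfloor\hat P(f^*,s)(\hat x_g)/k\big\rfloor.$$
The number $(\hat x_g-\hat n)/k$ is within $1/(2k)$ of $g^*$. By (1), $P(t,s)(x)$ differs from $s+f^*g^*/N$ by less than $\lambda+1/2$. Moreover,
$$|f^*g^*-tx|\le f^*|g^*-x|+x|f^*-t|\le N/2,$$
because either one term vanishes or both are at most $N/4$. The error is thus below $\lambda+1$.

To compute this transform, add the second column of every pair to the first and free it. Run Algorithm 1 with the expanded columns $\hat x_g$ and the slopes $f^*$. The sum (4) now has only one term per group, and there are $3w/4+\mathcal O(1)$ groups. Since the terms of (3) are nonnegative, the number of occupied cells is at most
$$\tfrac34wh+\mathcal O(h)+\tfrac16w^2+o(w^2)<wh.$$
Finally, copy the results for paired slopes into the free cells. ∎

### 4.3 Lower bound on memory

**Theorem 4.** *For every $\varepsilon>0$ and $\rho\ge1$, there are $\eta>0$ and $w_0$ with the following property. If $w\ge w_0$ and $w\le h\le\rho w$, then every additive program for an $\eta$-exact family uses at least*
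$$wh+\big(\tfrac16-\varepsilon\big)w^2$$
*cells, regardless of its length.*

The proof has two parts. Lemmas 1 and 2 show that no order of freeing pixels and starting output sums is better than the lens. Lemmas 3 and 4 show that storing other partial sums does not help.

**Lemma 1.** *Let $X,S\subset[0,1]\times\mathbb R$ be bounded measurable sets. Suppose that $(\sigma,y-\sigma\xi)\in S$ for almost all $\sigma\in[0,1]$ and $(\xi,y)\in X$. If $|X|\ge1/6$, then $|S|\ge|X|+1/6$.*

*Proof.* We use the following case of the Brascamp–Lieb–Luttinger inequality [12]. Given finitely many linear forms $F_i$ on $\mathbb R^2$ and sets $A_i\subset\mathbb R$ of finite measure, the area of $\bigcap_iF_i^{-1}(A_i)$ does not decrease when each $A_i$ is replaced by the centered interval of the same measure.

Let $S_\sigma$ be the section of $S$ at $\sigma$. Apply the inequality to the form $\xi$ with the set $[0,1]$, and to finitely many forms $y-\sigma\xi$ with the sets $S_\sigma$, omitting the exceptional null set of slopes. An intersection of closed subsets of the plane equals a countable subintersection. Hence the compact convex set
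$$K=\{(\xi,y):|\xi|\le\tfrac12,\ |y-\sigma\xi|\le\tfrac12|S_\sigma|\text{ for all nonexceptional }\sigma\}$$
has area at least $|X|$.

Let $[-r/2,r/2]$, with $0<r\le1$, be its horizontal projection, and let $y_+$ and $y_-$ be its upper and lower boundaries. Taking $\xi=r(\sigma-1/2)$, we have
$$|S_\sigma|\ge y_+(-\xi)-y_-(\xi)+2\sigma\xi.$$
Integration over $\sigma$ gives
$$|S|\ge\frac{|K|}r+\frac r6=|K|+\frac16+(1-r)\Big(\frac{|K|}r-\frac16\Big)\ge|X|+\frac16.\qquad∎$$

For $H\ge1$, let $\Omega=[0,1]\times(\mathbb R/H\mathbb Z)$. This cylinder parametrizes both points and lines. For bounded functions on it, put
$$\Lambda(\alpha,\beta)=\int_0^1\!\!\int_0^1\!\!\int_0^H\alpha(\xi,s+\sigma\xi)\,\beta(\sigma,s)\,ds\,d\sigma\,d\xi .$$

**Lemma 2.** *If $X,U\subset\Omega$ are measurable and $\Lambda(1_X,1_U)=0$, then $\min(|X|,|U|)\le H/2-1/12$.*

*Proof.* Put $m=H/2-1/12$ and $z=m-1/6$. Suppose that $|X|,|U|>m$. Consider the point sets
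$$A=\{\tfrac{\xi^2}2\le y\le\xi-\tfrac{\xi^2}2+z\},\qquad C'=\{\xi-\tfrac{\xi^2}2+z<y<H+\tfrac{\xi^2}2\}$$
and the line sets
$$A'=\{-\tfrac{\sigma^2}2\le s\le\tfrac{(1-\sigma)^2}2+z\},\qquad C=\{\tfrac{(1-\sigma)^2}2+z<s<H-\tfrac{\sigma^2}2\}.$$
In the plane, every line meeting $A$ belongs to $A'$, and every point on a line of $C$ belongs to $C'$. Modulo $H$, the pair $A,C'$ partitions $\Omega$, and so does the pair $A',C$. The areas are $|A|=|C|=m$ and $|A'|=|C'|=m+1/6$.

Shifting $X$ and $U$ vertically by the same amount preserves the hypothesis. The average of $|X\cap A|$ over these shifts is
$$\frac{|X|m}H>\frac{m^2}H\ge\frac{25}{144}>\frac16,$$
where we used $H\ge1$. We may therefore assume that $a=|X\cap A|>1/6$. Put $b=|U\cap C|$.

Lemma 1, applied to $X\cap A$ and $A'\setminus U$, gives $|U\cap A'|\le m-a$. Hence $b\ge|U|-m+a>a$.

Negating the vertical coordinates interchanges the roles of points and lines. Since $b>1/6$, Lemma 1 also applies to $U\cap C$ and $C'\setminus X$. It gives $a>b$ in the same way, a contradiction. ∎

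We return to discrete images. Consider a sequence of shapes with $w\to\infty$, $h\ge w$ and $h/N\to H<\infty$. Identify functions on $\mathbb Z_w\times\mathbb Z_h$ with step functions on the uniform $w\times h$ grid in $\Omega$.

For a pixel $p=(x,y)$ and a line $\ell=(t,s)$, let $e(p,\ell)\in(-h/2,h/2]$ be the residue of $s+tx/N-y$ modulo $h$. Call the pair *right* if $|e(p,\ell)|\le1/2$, and *wrong* otherwise. The *duality* that replaces this pair by the pixel $(t,-s)$ and the line $(x,-y)$ preserves $e$.

**Lemma 3.** *Let $f,g:\mathbb Z_w\times\mathbb Z_h\to[0,1]$ converge weakly in $L^2(\Omega)$ to $\alpha,\beta$ along the sequence. If $\psi$ is smooth and compactly supported in $(0,1/2)$, then*
$$N^{-3}\sum_{p,\ell}\psi(e(p,\ell))f(p)g(\ell)\longrightarrow\Lambda(\alpha,\beta)\int\psi .$$
*Moreover, $\Lambda$ is continuous under simultaneous weak convergence of its two $[0,1]$-valued arguments.*

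*Proof.* Write $f(x,y)=\sum_nf_n(x)\exp(2\pi iny/h)$ over $-h/2<n\le h/2$, and likewise for $g$. Then $\sum_{n,x}|f_n(x)|^2\le w$, and the same holds for $g$. Only $y\equiv s+\lfloor tx/N\rfloor$ contributes to the sum in the lemma. That sum therefore equals
$$h\sum_n\sum_{t,x}f_n(x)\overline{g_n(t)}\,F_{n/h}(t,x),\qquad F_\theta(t,x)=\psi(\{tx/N\})\exp(2\pi i\theta\lfloor tx/N\rfloor).$$
Expanding $\psi(u)\exp(-2\pi i\theta u)$ in a Fourier series on $[0,1]$ gives
$$F_\theta=\sum_{j\in\mathbb Z}\hat\psi(\theta+j)E_{\theta+j},\qquad E_\omega(t,x)=\exp(2\pi i\omega tx/N).$$

The large sieve inequality [14] states that if the numbers $\omega_t$ are $d$-separated modulo $1$, then the matrix $(\exp(2\pi i\omega_tx))_{t,\,0\le x\le N}$ has squared operator norm at most $N+1+1/d$. Apply it directly when $0<|\omega|\le1/2$. For larger $|\omega|$, first split the rows into $\mathcal O(|\omega|)$ groups whose frequencies span at most $1/2$. In both cases,
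$$\|E_\omega\|_{\rm op}^2=\mathcal O\big(N(|\omega|+|\omega|^{-1})\big).$$
Since $\hat\psi$ decays rapidly, all terms with $j\ne0$ contribute $\mathcal O(N^{-1/2})$ to the normalized sum. The terms with $j=0$ and $|n|>n_0$ contribute $\mathcal O(n_0^{-1/2})$.

For fixed $n$, the functions $f_n,g_n$ converge weakly to the vertical Fourier coefficients $\alpha_n,\beta_n$, and $E_{n/h}$ converges uniformly to a continuous kernel. The corresponding term thus tends to $\int\psi$ times
$$H\iint\alpha_n(\xi)\overline{\beta_n(\sigma)}\exp(2\pi in\sigma\xi/H)\,d\xi\,d\sigma .$$
These expressions sum to $\Lambda(\alpha,\beta)$. By Plancherel's theorem, the kernel with $n\neq0$ has operator norm at most $\sqrt{H/|n|}$. The tail of this series is therefore also $\mathcal O(n_0^{-1/2})$, uniformly in $\alpha,\beta$. Each term is continuous under weak convergence of both arguments. Letting $n_0\to\infty$ proves both assertions. ∎

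Now suppose that each shape in the sequence has an $\eta$-exact family, with $0<\eta\to0$, and an additive program for it with $M$ cells. Fix an integer $R\ge3$ and put
$$\delta=R^{-4},\qquad Q=R^3,\qquad G=\{\sigma\in[0,1]:\|q\sigma\|\ge\delta\text{ for }q=1,\dots,Q\}.$$
Then $|G|\ge1-2/R$, and $G$ has finitely many connected components $G_j$. A pixel is *good* if $x/N\in G$, and a line is *good* if $t/N\in G$. A pair is *critical* if both members are good and
$$1/2-\delta<e(p,\ell)<1/2.$$

The next lemma says, roughly, that on critical pairs one cell can stand in for only one pixel or one line.

**Lemma 4.** *For fixed $R$ and sufficiently far along the sequence, there are pixel sets $Y_j$ and line sets $V_i$, indexed by the components of $G$, with the following properties.*

*(i) There is a list of at most $M/2+3$ pixels, called anchors, such that each $Y_j$ is obtained by moving some of the anchors by $\mathcal O(Q)$ on the cylinder. The same holds for the $V_i$ with a list of lines.*

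*(ii) The number of critical pairs with $x/N\in G_i$, $t/N\in G_j$, $p\notin Y_j$ and $\ell\notin V_i$, summed over $i,j$, is at most $32\delta NM/R+o(N^3)$.*

*Proof.* **Compatible pairs.** Suppose $p,p',\ell,\ell'$ are good and all four pixel–line pairs are right. Then, for large $N$,
$$e(p,\ell)-e(p',\ell)-e(p,\ell')+e(p',\ell')=(t-t')(x-x')/N. \tag{5}$$
Indeed, the two sides are congruent modulo $h$, and their absolute values are at most $2$ and $(1-2\delta)N$.

Call critical pairs $(p,\ell)$ and $(p',\ell')$ *compatible* if $(p,\ell')$ and $(p',\ell)$ are right. Compatible pairs have the following properties, together with their duals.

- (a) $(t-t')(x-x')>-2\delta N$.
- (b) If $|x-x'|\le Q$, then the cyclic distance between $y$ and $y'$ is at most $Q+1$.
- (c) If $|x-x'|\le Q$ and $t/N,t'/N$ lie in the same component of $G$, then $p=p'$.

Property (a) follows from (5). Property (b) holds because both pixels are right for $\ell$.

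For (c), put $q=x-x'$ and $d=e(p,\ell)-e(p',\ell)$. If $q=0$, then $d$ is an integer with $|d|<1$, so $p=p'$. Suppose $q\ne0$. We have $d>-\delta$ and $\|d\|=\|qt/N\|\ge\delta$, so $d\ge\delta$. Similarly, $d'=e(p,\ell')-e(p',\ell')\le-\delta$. By (5), the function $\sigma\mapsto d+q(\sigma-t/N)$ passes from $d$ to $d'$ between $t/N$ and $t'/N$, so it vanishes in between. It is congruent to $q\sigma$ modulo $1$, which contradicts the definition of $G$.

**Cells as rectangles.** Run the program on formal variables. At any moment, each cell holds a nonnegative integer combination of pixels, and each final output is a nonnegative integer combination of the current cells. Let $X_c$ be the set of good pixels occurring in cell $c$, and let $L_c$ be the set of good lines to which its current value contributes.

No cancellation is possible. The products $X_c\times L_c$ therefore partition the good pairs in which the pixel lies on the discrete line. In particular, $\sum_c|X_c||L_c|\le w^2h$. These products contain at most $\eta w^2h$ wrong pairs and miss at most $\eta w^2h$ critical pairs. One instruction changes $(X_c,L_c)$ for at most three cells. We ignore cells with an empty product. In all others, $X_c$ has at most one pixel per column.

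Put $\gamma=\eta^{1/8}$. Let $x^-$ and $x^+$ be the abscissae of the $\lceil\gamma|X_c|\rceil$-th pixel of $X_c$ from the left and from the right. Define $t^-$ and $t^+$ in the same way by ordering $L_c$ by slope. The *core* of $c$ consists of its pairs with $x^-\le x\le x^+$ and $t^-\le t\le t^+$. It omits at most a fraction $4\gamma$ of the product.

Put $a=x^+-x^-$ and $b=t^+-t^-$. Call the cell *pixel-like* if $a\le Q$, *line-like* if $b\le Q<a$, and *wide* otherwise.

Initially no cell is line-like, and at the end no cell is pixel-like. Stop at the first moment when at most $M/2$ cells are pixel-like. Either this is the initial moment, or more than $M/2-3$ cells are still pixel-like. In both cases, at most $M/2+3$ cells are line-like.

**Negligible pairs.** Discard the cells in which more than a fraction $\gamma^4$ of the pairs are wrong. They contain at most $\gamma^4w^2h$ pairs in total. Also discard all pairs outside the cores. Altogether we lose $o(N^3)$ critical pairs.

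In a remaining cell, call a set of critical pairs *heavy* if it has more than $2\gamma^2|X_c||L_c|$ elements. From any two heavy sets one can choose compatible pairs, because at most $2\gamma^4|X_c|^2|L_c|^2$ quadruples have a wrong cross pair.

We will divide the critical pairs of each core into classes whose number is bounded in terms of $R$. The classes that are not heavy then contain only $o(N^3)$ pairs in total.

**Pixel-like cells.** The core has at most $Q+1$ pixels. Classify its critical pairs by the pixel and by the component $G_j$ containing $t/N$. By (c), for each $j$ at most one pixel has a heavy class. Put that pixel in $Y_j$. By (b), all pixels selected from this cell are within $\mathcal O(Q)$ of one another. If there are any, take one as the anchor of the cell.

**Line-like cells.** For small $\gamma$, at least half of the pairs formed by $X_c$ and the lines of the core are right. A pixel is right for at most two lines of each slope, so the core has at most $4(Q+1)$ lines. The dual of the preceding construction now gives the sets $V_i$ and their anchors. This proves (i).

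**Wide cells.** Choose pixels with $x\le x^-$ and $x\ge x^+$ from $X_c$, and lines with $t\le t^-$ and $t\ge t^+$ from $L_c$, independently and uniformly. Each of the four pairs is wrong with probability at most $\gamma^2$. For some choice all are right, and (5) gives $ab\le2N$.

A critical pair of this cell is determined by $(x,t)$. By the definition of $G$, two such pairs with the same $x$ have values of $t$ more than $Q$ apart, and vice versa. These facts and (a) are symmetric in $x$ and $t$, so assume $a\le b$.

Enclose the core in an $a\times(2N/a)$ box in the $(x,t)$ plane. Cut it into an $R^2\times R^2$ grid of equal subboxes, which will be the classes. For large $N$, their sides satisfy $a'\ge1$, $b'\ge Q$ and $a'b'=2\delta N$. Each subbox contains at most
$$(a'+1)(b'/Q+1)\le8\delta N/Q$$
critical pairs.

Points in nonconsecutive subboxes of one antidiagonal satisfy $(t-t')(x-x')\le-2\delta N$. By (a), each antidiagonal has at most two heavy subboxes. Hence there are at most $4R^2$ heavy subboxes, and they contain at most $32\delta N/R$ critical pairs.

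Every pair counted in (ii) is either among the $o(N^3)$ pairs set aside or in a heavy class of a wide cell. This proves (ii). ∎

*Proof of Theorem 4.* Suppose the theorem fails for some $\varepsilon$ and $\rho$. Then there is a sequence as above with $H\ge1$ and
$$M\le\big(H+\tfrac16-\varepsilon+o(1)\big)N^2.$$
Fix $R$ and apply Lemma 4. Along a subsequence, the indicators of $Y_j$ and $V_i$ converge weakly to functions $\varphi_j$ and $\chi_i$. We may also assume that the counting measure of the pixel anchors, divided by $N^2$, converges weakly to a measure $\mu$ on $\Omega$.

Moves of size $\mathcal O(Q)$ vanish in the limit. By (i), the measure with density $\varphi_j$ is therefore at most $\mu$, for every $j$. Partitioning $\Omega$ according to which $\varphi_j$ is largest gives
$$\int\max_j\varphi_j\le\mu(\Omega)\le\tfrac12\big(H+\tfrac16-\varepsilon\big).$$
The same bound holds for $\max_i\chi_i$. Put
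$$\alpha_R=1_G(\xi)\big(1-\max_j\varphi_j\big),\qquad\beta_R=1_G(\sigma)\big(1-\max_i\chi_i\big).$$
Both functions have integral at least $H/2-1/12+\varepsilon/2-2H/R$.

Choose a smooth $\psi$ supported in $(1/2-\delta,1/2)$ with $0\le\psi\le1$ and $\int\psi=\delta/2$. Apply Lemma 3 to
$$f=1_{G_i}(x/N)(1-1_{Y_j}),\qquad g=1_{G_j}(t/N)(1-1_{V_i}),$$
and sum over $i,j$. Together with (ii), this gives
$$\Lambda(\alpha_R,\beta_R)\le64(H+1)/R.$$

Finally, let $R\to\infty$ and take weak subsequential limits $\alpha,\beta$. They take values in $[0,1]$, their integrals exceed $H/2-1/12$, and $\Lambda(\alpha,\beta)=0$ by Lemma 3. The sets $\{\alpha>0\}$ and $\{\beta>0\}$ contradict Lemma 2. ∎

**Corollary.** *Fix $\rho\ge1$, and let $w\to\infty$ with $w\le h\le\rho w$.*

*(a) For the $FHT2SP$ lines with any fixed $\lambda\in(0,1]$, and for the exact digital lines, the least auxiliary memory of an additive program is $(1/6+o(1))w^2$.*

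*(b) For every $\varepsilon>0$ there is $u>0$ such that, for large $w$, every additive program for a family with error at most $1/2+u$ needs at least $(1/6-\varepsilon)w^2$ auxiliary cells.*

*Proof.* The lower bounds follow from Theorems 1 and 4. The upper bounds are Theorem 2 and the remark after it. ∎

## 5. Discussion

We have not run experiments, but the example in [5] can be evaluated from the formulas. For a $1024\times1024$ image and $\lambda=1/8$, the superpixel side is $29$, so the expanded image alone occupies $841$ image sizes.

The strip width in Algorithm 1 may be any power of two. With $\hat B=256$ and $B=9$, the two local arrays have shape $256\times517$, and the count (4) stays below $1.5$ image sizes. The $116\cdot114$ tiles require about $1.4\cdot10^{10}$ additions, against about $1.3\cdot10^{10}$ for $FHT2SP$. These figures exclude the bookkeeping for tile order and cell addresses.

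The lower bound concerns cyclic lines and programs valid over all Abelian semigroups. It does not apply to methods that subtract, or that pack several values into one cell. Within this model, the optimal auxiliary memory remains undetermined for $h<w$, for unbounded $h/w$, and as a function of an error bound between $1/2$ and $1$.

## 6. Conclusion

The enlarged image of the superpixel method never has to be stored. Processing tiles in the order of a growing parabolic lens reproduces the $FHT2SP$ output with linear–log-cubed complexity and $w^2/6+o(w^2)$ auxiliary cells. For addition-only programs and shapes $w\le h=\mathcal O(w)$, the constant $1/6$ cannot be improved for any nearly exact family of lines, whatever the running time. For large images with $h\ge w$, relaxing the error bound from $\lambda+1/2$ to $\lambda+1$ and allowing jumps makes fully in-place computation possible at the same asymptotic complexity.
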